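# Entropy and the Inversion of Nonlinear Operators by Forward Iteration

Claude

*Autonomous unpublished manuscript*

**Abstract.** A nonlinear operator with a vanishing polynomial has a generalized inverse that is a linear combination of its forward iterates. We ask whether a chaotic operator can be inverted in this way at least approximately, with no restriction on the degree or the coefficients. The answer depends on regularity.

For piecewise $C^{1+\alpha}$ operators, which include the usual neural networks, positive entropy rules out such an approximation, even in the mean. More generally, every Hölder observable of such an operator either generates a process of zero entropy or has a log-integrable spectral density. No hyperbolicity, mixing or invertibility is assumed.

For $C^1$ operators the obstruction disappears. We construct a $C^1$ diffeomorphism, with an ergodic measure of positive entropy, whose inverse is a mean-square limit of linear combinations of its forward iterates.

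## 1 Introduction

The inverse of a matrix is a polynomial in that matrix. Gofer and Gilboa [10] extended this fact to nonlinear operators $T$ with a *vanishing polynomial*, that is, a linear relation $\sum_i a_iT^i=0$ among the iterates. They showed that some polynomial $q(T)$ is then a *left-Drazin inverse*: $q(T)T^{k+1}=T^k$ for some $k$. Their motivation was the possibility of approximately inverting a neural network by forward passes alone.

An exact relation is very restrictive; see [9] for polynomial maps. An approximate one leaves much more room, since the degree and the coefficients may grow without bound. This leads to the following question.

*Can an operator of positive entropy be inverted, to any accuracy, by polynomials in the operator?*

Loss of information is not the issue, since $T$ may be a diffeomorphism.

For mean-square error this is a problem of linear prediction. By Szegő's theorem, it asks whether the logarithm of a spectral density is integrable. Koltai and Kunde [11] use this criterion for deterministic systems. They also prove that a generic $L^2$ observable of a generic measure-preserving map is linearly predictable. Related work on prediction and spectra includes [4, 6]. For positive entropy, the classical tool is the Rokhlin–Sinai theorem [16], which gives Lebesgue spectrum on the orthogonal complement of the Pinsker factor. It shows that the density is not identically zero, but allows it to vanish on an arc.

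Positive entropy also produces asymptotic pairs of orbits [1], and, for $C^1$ diffeomorphisms, stable sets of positive dimension [8]. For smoother diffeomorphisms, Ledrappier and Young [13] describe the Pinsker factor by stable manifolds; see [5] for the $C^{1+\alpha}$ case. Homoclinic pairs are known to obstruct a different task, denoising [12]. Stable manifold theory itself can fail in class $C^1$ [15, 3], but these examples concern a single orbit and measures of zero entropy. To our knowledge the question above has not been answered in either regularity class.

Our contributions are as follows.

1. For a piecewise $C^{1+\alpha}$ operator, no Hölder observable of positive entropy is linearly predictable, even in $L^1$ (Theorem 1). Zero Lyapunov exponents, singular derivatives and arbitrary Borel pieces are allowed.
2. Hence positive entropy keeps all polynomials in the operator a fixed distance from being a left-Drazin inverse, of any index (Corollary 1). It also forces log-integrability of the spectral density (Corollary 2).
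3. These statements all fail for a $C^1$ diffeomorphism (Theorem 2).

**Some definitions and notations.** Polynomials have real coefficients. For $p(x)=\sum a_ix^i$ we write $p(T)=\sum a_iT^i$, where powers denote composition. The Euclidean norm is $|\cdot|$, and $\mathbb I$ denotes an indicator. Invariant measures on $\mathbb R^d$ are Borel probability measures with bounded support. Integrals on the unit circle use normalized arc length.

The *spectral measure* of a real observable $f$ has Fourier coefficients $\int f\cdot(f\circ T^{|n|})\,d\mu$. For vector-valued $f$ we sum over the coordinates. The *spectral density* is the density of its absolutely continuous part. The *entropy of $f$* is the supremum of the entropy rates of finite partitions determined by $f$. It vanishes exactly when $f$ is measurable with respect to the Pinsker factor. Three quoted theorems are stated in the appendix.

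## 2 Approximate Vanishing Polynomials

**Definition 1 (Inversion error).** Let $T:\mathbb R^d\to\mathbb R^d$ be Borel, with an invariant measure $\mu$. For $s=1,2$ set
$$\operatorname{err}_s(T,\mu)=\inf_{p(0)=1}\|p(T)\|_{L^s(\mu)} .$$

**Claim 1.**

1. For every $k\ge0$, $\operatorname{err}_s(T,\mu)=\inf_q\|q(T)T^{k+1}-T^k\|_{L^s(\mu)}$. If $T$ is bijective, it also equals $\inf_q\|q(T)-T^{-1}\|_{L^s(\mu)}$.
2. If $w$ is the spectral density of the identity map, then $\operatorname{err}_2(T,\mu)^2=\exp\int\log w$.

*Proof.* Write $p(x)=1-xq(x)$. Then $T^k-q(T)T^{k+1}=p(T)\circ T^k$, also for $k=-1$ in the bijective case. Part 1 follows by invariance. Part 2 is Theorem A. ∎

**Definition 2 (Piecewise regularity).** Let $0<\alpha\le1$. An operator is *piecewise $C^{1+\alpha}$* if, on each member of a finite Borel partition of $\mathbb R^d$, it agrees with a $C^1$ map $F_i:\mathbb R^d\to\mathbb R^d$ whose derivative is locally $\alpha$-Hölder. A real function is *piecewise Hölder* if it is Hölder on the bounded subsets of each member of a finite Borel partition.

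This class of operators is closed under composition. It contains every finite network built from affine layers, tanh, ReLU, max-pooling, and hard or soft thresholding.

## 3 Entropy as an Obstruction

Throughout this section, $\theta$ is an invertible measure-preserving map of a standard probability space $(\Omega,\mathbb P)$.

### 3.1 One-Sided Decay of Correlations

One test function suffices to prevent linear prediction. The proof is a Wiener–Hopf factorization.

**Lemma 1.** Let $y,g\in L^\infty(\mathbb P)$, $y_n=y\circ\theta^n$ and $c_n=\mathbb E[gy_n]$ for $n\in\mathbb Z$. Suppose that the $c_n$ are not all zero, and that $|c_n|\le Ce^{-\gamma n}$ for $n\ge0$, where $\gamma>0$. Then there is $\delta>0$ such that $\|\sum_{j\ge0}a_jy_j\|_1\ge\delta|a_0|$ for all finite sums.

*Proof.* The function $c(z)=\sum c_nz^n$ is holomorphic and not identically zero in $1<|z|<e^\gamma$. Choose a thinner concentric annulus with no zeros, and let $m$ be the winding number of $c$ there. Split the Laurent series of $\log(z^{-m}c(z))$ as $\phi_++\phi_-$, where $\phi_-$ consists of the negative powers.

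The function $u=e^{-\phi_+}=\sum_{k\ge0}u_kz^k$ is holomorphic in a disk of radius greater than $1$, so $\sum|u_k|<\infty$. Since $uc=z^me^{\phi_-}$, the sum $\sum_ku_kc_{n-k}$ equals $1$ for $n=m$ and $0$ for $n>m$. This sum is $\mathbb E[\tilde gy_n]$, where $\tilde g=\sum_ku_k\,g\circ\theta^k$ is bounded. Therefore
$$|a_0|=\Big|\mathbb E\Big[\tilde g\sum_ja_jy_{m+j}\Big]\Big|\le\|\tilde g\|_\infty\Big\|\sum_ja_jy_j\Big\|_1 .\qquad∎$$

For $C^2$ diffeomorphisms, a suitable $g$ could be extracted from [13]. The next two lemmas let us construct one directly for every piecewise $C^{1+\alpha}$ operator, without stable manifolds.

### 3.2 The Information in One Late Measurement

For a partition $\mathcal P$, write $\mathcal P_n=\theta^{-n}\mathcal P$ and $\mathcal P_I=\bigvee_{n\in I}\mathcal P_n$, and let $h(\mathcal P)$ be its entropy rate.

**Lemma 2.** Let $\mathcal P$ be a countable partition of finite entropy that refines $\mathcal R$, and let $h=h(\mathcal R)>0$. There is $m\ge1$ with the following property. For every integer $M\ge1$ and every finite partition $\mathcal Q$ with $H(\mathcal Q)\le hM/4$, some $N\in[M,2M)$ satisfies
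$$H(\mathcal R_{[-m,0)}\mid\mathcal P_{[0,\infty)}\vee\mathcal Q_N)\ge mh/4 .$$

*Proof.* We begin with a classical estimate of Pinsker. Since $H(\mathcal P_{[-m,0)}\mid\mathcal P_{[0,\infty)})=mh(\mathcal P)$, the chain rule gives
$$H(\mathcal R_{[-m,0)}\mid\mathcal P_{[0,\infty)})\ge mh(\mathcal P)-H(\mathcal P_{[-m,0)})+H(\mathcal R_{[-m,0)})=mh+o(m).$$
Fix $m$ for which this is at least $mh/2$.

Put $b_N=H(\mathcal Q\mid\mathcal P_{[-N,\infty)})$. By the symmetry of conditional mutual information, conditioning also on $\mathcal Q_N$ lowers the left side by at most
$$H(\mathcal Q_N\mid\mathcal P_{[0,\infty)})-H(\mathcal Q_N\mid\mathcal P_{[-m,\infty)})=b_N-b_{N+m}.$$
The $b_N$ are nonincreasing and lie in $[0,H(\mathcal Q)]$. The sum of these differences over $M\le N<2M$ is therefore at most $mH(\mathcal Q)$, and one of them is at most $mh/4$. ∎

The permitted size of $H(\mathcal Q)$ does not depend on $\mathcal P$. This will let us choose the accuracy of the measurement first and $\mathcal P$ afterwards.

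### 3.3 Orbits with a Common Itinerary

Let $T$ be piecewise $C^{1+\alpha}$, and let $\mu$ be ergodic and supported in a closed ball $B$. From now on $(\Omega,\mathbb P,\theta)$ is the natural extension. Its points are the two-sided orbits $\omega=(x_n)$ in $B$, and the shift $\theta$ is ergodic.

**Lemma 3.** There is $\lambda>0$ such that, for every $0<\epsilon<\lambda/2$, there are a countable partition $\mathcal P$ of finite entropy, a $\mathcal P_{[0,\infty)}$-measurable function $\tau:\Omega\to\{0,1,\dots\}$, and constants $C_t$ with the following property on a set of full measure.

Suppose that $\omega=(x_n)$ and $\omega'=(x'_n)$ lie in the same atom of $\mathcal P_n$ for all $n\ge0$, and that $\tau(\omega),\tau(\theta^N\omega)\le t\le N$. Then
$$|x_n-x_n'|\le C_t\big(e^{-\lambda n}+e^{2\epsilon N}|x_N-x_N'|\big),\qquad 0\le n\le N. \tag{1}$$

*Proof.* Let $A(\omega)=DF_i(x_0)$, where $i$ indexes the piece containing $x_0$. Take $\lambda,\Pi,K$ from Theorem B, and write $K_n=K(\theta^n\omega)$. Choose $L\ge1$ so that on $B$ every $F_i$ is $L$-Lipschitz and
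$$|F_i(x')-F_i(x)-DF_i(x)(x'-x)|\le L|x'-x|^{1+\alpha}.$$
Let $\Gamma(j)=e^{-2\lambda j}$ for $j\ge0$ and $\Gamma(j)=e^{\epsilon|j|}$ for $j<0$. Choose $\eta>0$ with
$$\eta\sum_{j\in\mathbb Z}\Gamma(j)e^{a(j+1)}\le\tfrac12\qquad\text{for }a=\lambda\text{ and }a=2\epsilon. \tag{2}$$
Both series converge, because $\epsilon<a<2\lambda$.

We define $\mathcal P$ by Mañé's return-time construction [14]. Fix a constant $\bar K$ such that $\Lambda=\{K\le\bar K\}$ has positive measure. For $r\ge1$, divide $B$ into at most $e^{Cr}$ cells of diameter at most
$$L^{-r}\big(\eta e^{-\epsilon r}/(L\bar K)\big)^{1/\alpha}.$$
The partition $\mathcal P$ records the piece containing $x_0$ and whether $\omega\in\Lambda$. If $\omega\in\Lambda$, it also records the first return time $r$ and the cell of the $r$-th division containing $x_0$. By Kac's lemma $r$ is integrable on $\Lambda$, so $H(\mathcal P)<\infty$. Let $\tau(\omega)=\min\{n\ge0:\theta^n\omega\in\Lambda\}$.

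Put $s=\tau(\omega)$, $v_n=x_n'-x_n$ and $e_k=v_k-A(\theta^{k-1}\omega)v_{k-1}$. Every $k>s$ lies in an interval $(j,j+r]$ between successive visits to $\Lambda$, with $j\geq s$. There $K_k\le\bar Ke^{\epsilon r}$ and $|v_{k-1}|\le L^r|v_j|$. The choice of cells gives
$$K_k|e_k|\le K_kL|v_{k-1}|^{1+\alpha}\le\eta|v_{k-1}|.$$
Solve the recurrence forward from time $s$ in the range of $\Pi$, and backward from time $N$ in its kernel. For $s\le n\le N$, Theorem B yields
$$|v_n|\le w_n+\eta\sum_{s<k\le N}\Gamma(n-k)|v_{k-1}|,$$
where
$$w_n=K_se^{-\lambda(n-s)}|v_s|+K_Ne^{2\epsilon(N-n)}|v_N| .$$
If $v_s=0$, all later $v_n$ vanish. Otherwise let $\Theta=\max_{s\le n\le N}|v_n|/w_n$. By (2), $\Theta\le1+\Theta/2$. In both cases $|v_n|\le2w_n$.

Since $s\le t$, $K_s\le\bar K$ and $K_N\le\bar Ke^{\epsilon t}$, this proves (1) for $n\ge s$. For $n<s$ it follows from the boundedness of $B$. ∎

### 3.4 The Lower Bound

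**Theorem 1.** Let $T$ be piecewise $C^{1+\alpha}$, let $\mu$ be an ergodic invariant measure, and let $f$ be piecewise Hölder with positive entropy. Then there is $\delta>0$ such that, for all $m$ and all $a_1,\dots,a_m$,
$$\Big\|f-\sum_{n=1}^ma_n\,f\circ T^n\Big\|_{L^1(\mu)}\ge\delta .$$

*Proof.* Let $y_n=f(x_n)$. These variables are bounded. The sets $\{y_0\le a\}$ with $\mathbb P(y_0=a)=0$ generate the $\sigma$-algebra of $y_0$, and entropy rates are subadditive. So one of these sets defines a two-set partition $\mathcal R$ with $h=h(\mathcal R)>0$.

Set $c=h/(5d)$ and apply Lemma 3 with $\epsilon<\min\{c/4,\lambda/2\}$. Refine $\mathcal P$ by $\mathcal R$ and by the pieces of $f$. This preserves the conclusion of that lemma.

Given $M$, divide $B$ into $O(e^{dcM})$ cells of diameter at most $e^{-cM}$, and let $\mathcal Q$ record the cell of $x_0$. For large $M$ we have $H(\mathcal Q)\le hM/4$. Lemma 2 gives a fixed $m$ and times $N=N(M)\in[M,2M)$ such that
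$$H(\mathcal R_{[-m,0)}\mid\mathcal B_M)\ge mh/4,\qquad\text{where }\mathcal B_M=\mathcal P_{[0,\infty)}\vee\mathcal Q_N. \tag{3}$$

Write $z_{n,M}=y_n-\mathbb E[y_n\mid\mathcal B_M]$. Suppose that $\|z_{-j,M}\|_2\to0$ for every $1\le j\le m$. Since $a$ is not an atom of the law of $y_0$, comparing the conditional expectations with $a$ would identify the atom of $\mathcal R_{[-m,0)}$ with probability tending to $1$. By Fano's inequality this contradicts (3). Hence there are $j$ and $\sigma>0$ with $\mathbb E z_{-j,M}^2\ge2\sigma$ for infinitely many $M$.

For these $M$, define
$$G_M=\{\tau\le t,\ \tau\circ\theta^N\le t\}\in\mathcal B_M,\qquad g_M=z_{-j,M}\,\mathbb I_{G_M}.$$
The $g_M$ are uniformly bounded, and $\mathbb P(G_M^c)\le2\mathbb P(\tau>t)$. For a large fixed $t$ it follows that
$$\mathbb E[g_My_{-j}]=\mathbb E g_M^2\ge\sigma .$$

Now fix $n\ge0$ and take $M\ge\max\{n,t\}$. Outside a null set, (1) bounds the oscillation of $x_n$ on each atom of $\mathcal B_M$ in $G_M$ by $C_t(e^{-\lambda n}+e^{(4\epsilon-c)M})$. On such an atom $x_n$ stays in one piece of $f$. Since $\mathcal B_M$ is countably generated, its conditional measures are carried by its atoms. Thus, with $\beta$ a Hölder exponent of $f$,
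$$|\mathbb E[g_My_n]|=|\mathbb E[g_Mz_{n,M}]|\le C\big(e^{-\lambda n}+e^{(4\epsilon-c)M}\big)^\beta,$$
where $C$ is independent of $n$ and $M$.

Let $g$ be a weak-$*$ limit point of the $g_M$ in $L^\infty$. Then $\mathbb E[gy_{-j}]\ge\sigma$ and $|\mathbb E[gy_n]|\le Ce^{-\beta\lambda n}$ for $n\ge0$. Lemma 1 completes the proof. ∎

**Corollary 1.** Let $T$ be piecewise $C^{1+\alpha}$.

1. If $\mu$ is an invariant measure of positive entropy, then $\operatorname{err}_1(T,\mu)>0$.
2. If $T$ maps a compact set $V$ continuously into itself with positive topological entropy, then
$$\inf_{k,q}\ \sup_{v\in V}\big|q(T)T^{k+1}(v)-T^k(v)\big|>0.$$

*Proof.* If $\mu$ is ergodic, some coordinate function has positive entropy by subadditivity, and Theorem 1 applies. In general, a positive proportion of the ergodic components have positive entropy. Moreover, $\operatorname{err}_1(T,\mu)$ is at least the average of their inversion errors. These errors are measurable, since rational coefficients suffice. Part 2 follows from the variational principle and Claim 1. ∎

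Combining Theorem 1 with Theorem A gives the spectral form of the result.

**Corollary 2.** Let $T$ be piecewise $C^{1+\alpha}$ and let $\mu$ be ergodic. A piecewise Hölder observable either has zero entropy or has a spectral density $w$ with $\int\log w>-\infty$. If the Pinsker factor is trivial, the second alternative holds for every such observable that is not almost everywhere constant.

## 4 Polynomial Inversion of a Chaotic $C^1$ Operator

**Theorem 2.** There are a $C^1$ diffeomorphism $T$ of $\mathbb R^{12}$, a compactly supported ergodic invariant measure $\mu$ of positive entropy, and polynomials $q_j$ such that $q_j(T)\to T^{-1}$ in $L^2(\mu)$.

We embed a symbolic system in $\mathbb R^6$ and modify the embedding in stages. Each stage adds small pulses, $N$ steps apart, which reduce the spectral mass on an arc of length about $1/N$ to about $4^{-N}$. This lowers $\int\log w$ by a fixed amount.

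The dynamics must generate the pulses itself. Each pulse grows along an expanding coordinate, is moved slowly to a contracting coordinate during a pause, and then decays. Such an exchange of directions by a $C^1$-small perturbation goes back to Mañé and Bochi [2].

### 4.1 The Symbolic System

Let $\mathbb Z_2$ be the 2-adic integers, and put
$$\Sigma=\{\xi=(\omega,t)\in\{0,1,2\}^{\mathbb Z}\times\mathbb Z_2:\ \omega_n=0\text{ whenever }t+n\not\equiv0\bmod4\}.$$
Let $\theta(\omega,t)=((\omega_{n+1})_n,t+1)$, $UX=X\circ\theta$ and $\Delta=U-I$.

We will choose increasing powers of two $N_j\ge2^{j+3}(j+1)$. Set $M_0=4$ and $M_j=4N_j$. The *pauses* at stage $j$ are the integers in $Z_j$, where
$$Z_0=\mathbb Z\setminus4\mathbb Z,\qquad Z_j=Z_{j-1}\cup(\{0,\dots,j\}+N_j\mathbb Z).$$
Any $n$ consecutive integers include at least $n/8-C_j$ outside $Z_j$, where $C_j$ depends only on $j$. We also regard $Z_j$ as a union of residue classes in $\mathbb Z_2$. There $Z_\infty=\bigcup Z_j$ has Haar measure at most $7/8$.

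For $j\le\infty$, let $\mathbb P_j$ be the law of $(\omega,t)$ when $t$ is Haar distributed and $\omega_n=\zeta_n\mathbb I\{t+n\notin Z_j\}$. Here the $\zeta_n$ are uniform on $\{1,2\}$ and independent of each other and of $t$. Each $\mathbb P_j$ is ergodic, being a factor of the product of a Bernoulli shift and an odometer. Conditioning on $t$ shows that its entropy is at least $\frac18\log2$. The common variables $(\zeta,t)$ also give the weak convergences $\mathbb P_j\to\mathbb P_\infty$ as $j\to\infty$, and $\mathbb P_j\to\mathbb P_{j-1}$ as $N_j\to\infty$ with $j$ fixed.

Write $\mathbb R^6=\mathbb R^2\times\mathbb R^2\times\mathbb C$, and call the factors *base*, *buffer* and *clock*. For $X:\Sigma\to\mathbb R^6$, let $X^{\rm b}$ be the base part, $X^{\rm a}$ the last four real coordinates, and $\tilde X$ the first four. With $L=8^{40}$, define
$$A(\xi)=\begin{cases}\operatorname{diag}(8,\frac18,1,1,1,1),&\omega_0=0,\\[2pt] \operatorname{diag}(8,\frac18,L,\frac1L,1,1),&\omega_0\ne0,\end{cases}\qquad RX=UX-AX .$$
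The matrix $A$ will be the derivative of the embedded system.

For two points $\xi,\xi'$, write $\delta X=X(\xi)-X(\xi')$ and $\rho=8^{-\min\{|n|:\,\omega_n\ne\omega'_n\}}$, with $\rho=0$ if $\omega=\omega'$.

Call $X$ *$M$-admissible* if two conditions hold. First, $X=\Delta^3G$ for a continuous $G$ that depends on $t$ only modulo $M$. Second, the clock part of $X$ depends only on $t$. We start from the $4$-admissible map
$$X_0=\Delta^3G_0,\qquad G_0=\Big(\sum_{n\ge0}8^{-n}\omega_n,\ \sum_{n\le0}8^{n}\omega_n,\ 0,0,0,0\Big).$$

**Claim 2.** The function $RX_0$ is locally constant. If $t\equiv t'\bmod4$, then $|\delta X_0|\ge\rho/7$.

*Proof.* We have $RX_0=\Delta^3(-8\omega_0,\omega_1,0,0,0,0)$. If $t\equiv t'\bmod4$, then $v=\omega-\omega'$ is supported on one residue class modulo $4$. The integer $v_{n+3}-3v_{n+2}+3v_{n+1}-v_n$ therefore has modulus at most $6$, and is nonzero when $v_n\ne0$. These integers are the digits in the two series for $\delta X_0$. The terms after the first nonzero one cancel at most $6/7$ of it. ∎

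### 4.2 One Correction Step

Put $J(p,X,\mathbb P)=\int|p(U)X|^2d\mathbb P$ and $S(X,\mathbb P)=\inf_{p(0)=1}J(p,X,\mathbb P)$.

**Lemma 4.** Fix $j\ge1$, the numbers $N_1,\dots,N_{j-1}$, and an $M_{j-1}$-admissible map $X=\Delta^3G$. For every sufficiently large power of two $N=N_j$, with $M=4N$, there is a locally constant $M$-admissible map $Y$ such that the following hold.

1. The clock part of $Y$ is $M^{-1/2}e^{2\pi\mathrm it/M}$, and $\|Y\|_\infty\to0$ as $N\to\infty$.
2. $\limsup_{N\to\infty}S(X+Y,\mathbb P_j)\le2^{-1/(2\pi)}S(X,\mathbb P_{j-1})$.
3. For all $\xi,\xi'\in\Sigma$,
$$|\delta RY|+|\delta Y^{\rm b}|\le\frac{30}j|\delta Y^{\rm a}|+\frac{2^{-j}}{14}\rho .$$

*Proof.* Let $\ell=j+1$. Constants $C$ may depend on the fixed data, but not on $N$ or on the parameter $W$ below.

*The pulses.* Let $\nu(n)$ count the integers outside $Z_j$ in $[0,n)$ if $n\ge0$, and in $[n,0)$ if $n<0$. Define
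$$(e_+(n),e_-(n))=\begin{cases}(L^{-\nu(n)},0),&n<0,\\ (1-n/\ell,\ n/\ell),&0\le n\le\ell,\\ (0,L^{-\nu(n)}),&n>\ell,\end{cases}$$
$$D(n)=\operatorname{diag}\big(\ell^{-1}\mathbb I\{n=1\},\ \ell^{-1}\mathbb I\{n=1\},\ e_+(n),\ e_-(n)\big).$$
Then $\|D(n)\|\le C8^{-5|n|}$.

Let $A_n=\operatorname{diag}(8,\frac18,1,1)$ for $n\in Z_j$, and $A_n=\operatorname{diag}(8,\frac18,L,\frac1L)$ otherwise. This sequence is $N$-periodic, and direct substitution gives
$$\|D(n+1)-A_nD(n)\|\le(8/\ell)\,\mathbb I\{0\le n<\ell\}. \tag{4}$$

Let $\Gamma$ be the invertible matrix with columns
$$\gamma_0=(0,0,1,1),\quad\gamma_1=(0,0,1,-1),\quad\gamma_2=(1,0,1,1),\quad\gamma_3=(0,1,1,1).$$
The four pulses $D(\cdot)\gamma_s$ are used in turn, $N$ steps apart. Their transfer matrix is
$$E(z)=\Big(\sum_nD(n)z^{-n}\Big)\,\Gamma\,\operatorname{diag}(1,z^{-N},z^{-2N},z^{-3N}).$$

*Exact cancellation on an arc.* The first factor of $E$ is diagonal, has entries at least $1/\ell$ at $z=1$, and has derivative bounded by $C$ on the circle. So for large $N$ and $z=e^{\mathrm ix}$ with $|x|\le2/M$, we have $\|E^{-1}\|\le C$ and $\|(E^{-1})'\|\le CM$. On this arc $1+z+\dots+z^{M-1}$ has modulus at least $M/2$ and derivative at most $M^2$.

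Fix a smooth even real function $\psi_0$, supported in $(-2,2)$ and equal to $1$ on $[-1,1]$. Put $\psi(e^{\mathrm ix})=\psi_0(Mx)$ for $|x|\le\pi$, and
$$\Phi(z)=M\psi(z)\Big(\frac{z-1}{z^M-1}\Big)^3E(z)^{-1}.$$
Then $\|\Phi\|\le CM^{-2}$ and $\|\Phi'\|\le CM^{-1}$, and $\Phi$ is supported on an arc of length $4/M$. Its Fourier coefficients are real. Applying Cauchy–Schwarz separately to $|n|\le M$ and $|n|>M$ gives
$$\sum_n\|\hat\Phi(n)\|\le CM^{1/2}\|\Phi\|_2+CM^{-1/2}\|\Phi'\|_2\le CM^{-2}.$$

Let $\chi=\mathbb I\{t\equiv0\bmod M\}$, and define the continuous functions
$$b^*=-\chi\cdot\Phi(U)\tilde G,\qquad Y^*=E(U)(U^M-I)^3b^* .$$
We have $\|b^*\|_\infty\le CM^{-2}$.

Expand $\chi=M^{-1}\sum_{k=0}^{M-1}e^{2\pi\mathrm ikt/M}$. The term $k=0$ contributes $-\psi(U)\tilde X$ to $Y^*$. Multiplication by $e^{2\pi\mathrm ikt/M}$ rotates spectral measures by $2\pi k/M$, so each other term has spectrum within $2/M$ of $2\pi k/M$. Hence, under $\mathbb P_j$,
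$$\tilde X+Y^*\text{ has no spectral mass on the arc }\mathcal I=\{e^{\mathrm ix}:|x|\le1/M\}. \tag{5}$$

*Rounding and truncation.* By uniform continuity there is $b:\Sigma\to2^{-N}\mathbb Z^4$ with $\|b-b^*\|_\infty\le2^{1-N}$ that vanishes where $\chi=0$ and depends only on $t\bmod M$ and finitely many symbols. Choose $W\ge4M$ so that these symbols have indices in $[-W,W]$.

Let $\kappa$ be the indicator of the condition
$$\omega_n=0\iff t+n\in Z_j\qquad\text{for all }|n|\le2W .$$
Let $D_W(n)=D(n)\mathbb I\{|n|\le W\}$, and define $E_W$ using $D_W$ in place of $D$. Set
$$c=(U^M-I)^3(\kappa b),\qquad Y=\big(E_W(U)c,\ M^{-1/2}e^{2\pi\mathrm it/M}\big).$$
This map is locally constant, and $\|\tilde Y\|_\infty\le CM^{-2}$. It is $M$-admissible, because $z-1$ divides $z^M-1$ and the clock is an eigenfunction of $U$ with eigenvalue different from $1$. This proves part 1.

*Part 2.* Under $\mathbb P_j$ we have $\kappa=1$ almost surely, so $|\tilde Y-Y^*|\le C2^{-N}$ almost surely. The clock part of $X+Y$ is periodic and contributes only atoms to the spectral measure. By (5), the spectral density $w$ of $X+Y$ satisfies $\int_{\mathcal I}w\le C4^{-N}$.

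Fix $p$ with $p(0)=1$, and a number $s>J(p,X,\mathbb P_{j-1})$. For large $N$,
$$\int|p|^2w\le J(p,X+Y,\mathbb P_j)<s.$$
The arc $\mathcal I$ has measure $\iota=1/(4\pi N)$. We use Theorem A, the bound $\int\log|p|\ge0$, and Jensen's inequality on $\mathcal I$ and on its complement:
$$\log S(X+Y,\mathbb P_j)\le\int\log(|p|^2w)\le(1-\iota)\log\frac s{1-\iota}+\iota\log\frac{C\|p\|_\infty^24^{-N}}\iota .$$
The right side tends to $\log s-(\log2)/(2\pi)$. Taking the infimum over $p$ and $s$ proves part 2.

*Part 3.* Suppose first that $t\not\equiv t'\bmod M$. The clocks give $|\delta Y^{\rm a}|\ge4M^{-3/2}$. The clock part of $\delta RY$ has modulus at most $(2\pi/M)|\delta Y^{\rm a}|$, and the other terms on the left are $O(M^{-2})$. The inequality follows for large $N$.

Now let $t\equiv t'\equiv t_0\bmod M$, with $t_0\in\mathbb Z$. For $i=4m+s$ with $0\le s\le3$, put
$$n_i=t_0-iN,\qquad\gamma_i=\gamma_s,\qquad a_i(\xi)=c_s(\theta^{mM-t_0}\xi)\in2^{-N}\mathbb Z,$$
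where $c_0,\dots,c_3$ are the coordinates of $c$. The $a_i$ are bounded by $C$. Since $c$ vanishes where $\chi=0$,
$$\tilde Y(\xi)=\sum_ia_i(\xi)D_W(n_i)\gamma_i,\qquad\tilde Y(\theta\xi)=\sum_ia_i(\xi)D_W(n_i+1)\gamma_i. \tag{6}$$

If $|n_i|\le W+1$, then $a_i(\xi)$ is a combination of values $(\kappa b)(\theta^k\xi)$ with $|k|\le W+1+3M\le2W$. So it depends only on $t_0$ and the symbols in $[-4W,4W]$. If it is nonzero, one of these values of $\kappa$ equals $1$, which forces the upper $4\times4$ block of $A(\xi)$ to be $A_{t_0}=A_{n_i}$. The clock parts agree at $\xi$ and $\xi'$, and we obtain
$$\delta RY=\Big(\sum_i\delta a_i\,\big[D_W(n_i+1)-A_{n_i}D_W(n_i)\big]\gamma_i,\ 0\Big).$$
By (4), only two kinds of terms occur.

- Terms with $n_i\in\{-W-1,W\}$ have size at most $C8^{-5W}$, and vanish unless $\rho\ge8^{-4W}$. For large $N$ they contribute at most $2^{-j}\rho/14$.
- At most one index has $0\le n_i<\ell$, and no other index contributes to $\delta Y^{\rm b}$. Its contribution to the left side of part 3 is at most $(8\sqrt3+1)|\delta a_i|/\ell\le15|\delta a_i|/\ell$.

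For this last index, suppose that $\delta a_i\ne0$, so that $|\delta a_i|\ge2^{-N}$. The buffer part of $D(n_i)\gamma_i$ has norm at least $1/\sqrt2$. All other indices $i'$ have $|n_{i'}|\ge N/2$, and together they contribute at most $C8^{-2N}$ to the first sum in (6). Thus $|\delta Y^{\rm a}|\ge|\delta a_i|/2$ for large $N$, and part 3 follows. ∎

### 4.3 Passing to the Limit

*Proof of Theorem 2.* Choose $s_0>J(1,X_0,\mathbb P_0)$, and set $p_0=1$ and $s_j=0.9^js_0$. Apply Lemma 4 repeatedly to define $X_j=X_{j-1}+Y_j$. Since $2^{-1/(2\pi)}<0.9$, we can take $N_j$ so large that:

1. some $p_j$ with $p_j(0)=1$ satisfies $J(p_j,X_j,\mathbb P_j)<s_j$;
2. $J(p_i,X_j,\mathbb P_j)<s_i$ still holds for all $i<j$;
3. $\|Y_j\|_\infty+\|RY_j\|_\infty\le2^{-j-2}g_j$, where $g_j\in(0,1]$ is a lower bound for the distances between distinct values of $Y_i^{\rm a}$, for each $i<j$.

The number $g_j$ exists because each $Y_i$ takes finitely many values. The $X_j$ converge uniformly to a continuous map $X$, and
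$$J(p_i,X,\mathbb P_\infty)\le s_i\to0. \tag{7}$$

We next show that $X$ is injective. Given $\xi,\xi'$, let $j$ be the first index with $\delta Y_j^{\rm a}\ne0$, and put $\beta=|\delta Y^{\rm a}_j|$. If there is none, put $j=\infty$ and $\beta=0$. Condition 3 gives
$$\sum_{i>j}\big(|\delta Y_i|+|\delta RY_i|\big)\le2^{-j-1}\beta,$$
so $|\delta X^{\rm a}|\ge3\beta/4$. Together with part 3 of Lemma 4, it also gives, for $0\le k<j$,
$$\sum_{i>k}\big(|\delta RY_i|+|\delta Y_i^{\rm b}|\big)\le\frac{31}j\beta+\frac{2^{-k}}{14}\rho. \tag{8}$$
If $t\equiv t'\bmod4$, then Claim 2 and (8) with $k=0$ yield $\rho/7\le|\delta X|+31\beta+\rho/14$. In that case
$$\rho+\beta\le C|\delta X|, \tag{9}$$
with an absolute constant $C$. If $\delta X=0$, then $\beta=0$, so all clocks agree and $t=t'$. Then (9) gives $\omega=\omega'$.

Thus $X$ is a homeomorphism onto a compact set $V\subset\mathbb R^6$. Let $F=X\theta X^{-1}$ on $V$, and write $x=X(\xi)$, $x'=X(\xi')$. Fix $k\ge1$. When $|x-x'|$ is small enough, $t\equiv t'\bmod4$, and the locally constant functions $A$, $RX_0$, $Y_i$ and $RY_i$ for $i\le k$ agree at $\xi$ and $\xi'$. Then $j>k$, and (8) and (9) give
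$$|F(x)-F(x')-A(\xi)(x-x')|=|\delta RX|\le\frac Ck|x-x'| .$$
By Theorem C, $F$ extends to a $C^1$ map of $\mathbb R^6$.

The same estimate gives $|x-x'|\le2L|F(x)-F(x')|$ for close pairs. So $(F|_V)^{-1}$ also satisfies the hypothesis of Theorem C, with derivative $A(\xi)^{-1}$ at $F(x)$. Let $H$ be a $C^1$ extension of it.

Using two additive coupling layers, as in reversible networks, define on $\mathbb R^6\times\mathbb R^6$
$$T(x,y)=\big(y+F(x),\ x-H(y+F(x))\big).$$
This is a composition of two shears and a swap, hence a $C^1$ diffeomorphism. For $x\in V$ it satisfies $T(x,0)=(F(x),0)$.

Let $\mu$ be the image of $\mathbb P_\infty$ under $\xi\mapsto(X(\xi),0)$. It is ergodic, with entropy at least $\frac18\log2$. By (7), $\|p_j(T)\|_{L^2(\mu)}\to0$, and Claim 1 gives the polynomials $q_j$. ∎

## 5 Test Cases

**The baker's map.** This map of the unit square preserves area, is invertible almost everywhere, and has entropy $\log2$. Each coordinate has covariances $2^{-|n|}/12$, so $w(z)=\frac18|1-z/2|^{-2}$. By Claim 1, $\operatorname{err}_2=8^{-1/2}$.

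**Zero entropy is not sufficient.** Let $T(z,u)=(e^{\mathrm ia}z,zu)$ on $\mathbb C^2$, with Haar measure on the unit torus. The entropy is zero, but the unimodular functions $u\circ T^n$ are orthonormal. Pairing with $\bar u$ gives $\operatorname{err}_1\ge1$.

**Right inverses behave differently.** The tent map $T(v)=1-|2v-1|$ on $[0,1]$ has entropy $\log2$. Its pseudo-inverse in the sense of [10] is $v/2$, which is a polynomial in $T$. The obstruction is therefore specific to two-sided, left and Drazin-type inverses.

## 6 Discussion and Conclusion

If a standard neural network has positive entropy on an invariant data distribution, then no linear combination of its forward passes inverts it to arbitrary accuracy. Raising the degree, the size of the coefficients or the Drazin index does not help. The proof uses Hölder continuity of the derivative only in Lemma 3, and Theorem 2 shows that continuity alone cannot replace it.

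The lower bound in Theorem 1 is not explicit. It cannot depend on the entropy alone, since rescaling $\mathbb R^d$ rescales the error. The measure in Theorem 2 lives on a Cantor set, and we did not try to minimize the dimension. We do not know whether a $C^1$ example can have uniform convergence on the support.

## Appendix: Quoted Results

**Theorem A (Szegő–Verblunsky; see [17]).** If a finite positive measure $\sigma$ on the circle has absolutely continuous part with density $w$, then
$$\inf_{p(0)=1}\int|p|^2d\sigma=\exp\int\log w,$$
where the infimum is over complex polynomials.

The spectral measures in this paper are symmetric under conjugation, so by convexity real polynomials suffice.

**Theorem B ([7, Theorems 1 and 2]).** Let $\theta$ be an invertible ergodic measure-preserving map of a standard Borel probability space. Let $A$ be a bounded measurable function with values in the $d\times d$ matrices, possibly singular. Write $A^n(\omega)=A(\theta^{n-1}\omega)\cdots A(\omega)$. Let $\Pi(\omega)$ project onto the sum of the Oseledets spaces with negative exponents, along the sum of the others.

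On an invariant set of full measure, $A(\omega)\Pi(\omega)=\Pi(\theta\omega)A(\omega)$, and $A^n(\theta^{-n}\omega)$ maps $\ker\Pi(\theta^{-n}\omega)$ bijectively onto $\ker\Pi(\omega)$. Denote the inverse by $A^{-n}(\omega)$. There is $\lambda>0$ such that, for every $\epsilon>0$, some measurable $K\ge1$ satisfies $K(\theta^{\pm1}\omega)\le e^\epsilon K(\omega)$ and
$$\|A^n(\omega)\Pi(\omega)\|\le K(\omega)e^{-2\lambda n},\qquad\|A^{-n}(\omega)(I-\Pi(\omega))\|\le K(\omega)e^{\epsilon n}\qquad(n\ge0).$$

Here the growth and angle functions of [7] are merged into $K$, and $\epsilon$ is rescaled. If one of the two summands is trivial, apply the result to $A\oplus\operatorname{diag}(\frac12,1)$.

**Theorem C (Whitney [18]).** Let $V\subset\mathbb R^d$ be compact, and let $F:V\to\mathbb R^d$ and $A:V\to\mathbb R^{d\times d}$ be continuous. If $F(x')-F(x)-A(x)(x'-x)=o(|x'-x|)$ uniformly on $V$, then $F$ has a $C^1$ extension to $\mathbb R^d$.
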